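# Which slow currents make inhibition subtractive? A sharp threshold and a converse for integrate-and-fire neurons with dendrites

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibition is called *divisive* when it leaves a neuron responsive to the same range of inputs, and *subtractive* when it abolishes the responses to weak inputs. Goldwyn, Slabe, Travers and Terman found, by simulation and formal analysis, that the A-type potassium current can move a model neuron from the first mode to the second. We ask which currents can do this.

We study conductance-based integrate-and-fire neurons with any number of compartments, nonlinear instantaneous currents, and gates with a large time constant $\tau$. Synapses saturate, excitation is Poisson, and inhibition is hyperpolarizing. If every slow gate is regenerative, we prove that there is a critical excitatory rate $\Gamma\in[0,\infty]$. Below it, a neuron started in a hyperpolarized state stays silent for a time exponential in $\tau$. Above it, the firing rate has a positive lower bound independent of $\tau$. Poisson or periodic inhibition is divisive exactly when $\Gamma=0$, and subtractive exactly when $0<\Gamma<\infty$.

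We prove a converse for tonic neurons, meaning those with no subthreshold equilibrium under sustained maximal excitation. If their slow gates are all restorative and somatic, Poisson inhibition is always divisive. Hence a set of somatic channels, each with one slow gate of either type, can make Poisson inhibition subtractive in a tonic neuron if and only if one of the gates is regenerative.

## Author summary

A neuron that ignores rare inputs but responds to frequent ones must keep a record of its recent input. Slowly gated ion channels keep such a record. Some make the cell more excitable after depolarization (regenerative gates), and others make it less excitable (restorative gates). In a broad class of models with slow gates, we show that the first kind lets inhibition impose a sharp threshold on the input rate. The second kind, placed in the soma of a tonically firing cell, does not let random inhibition do so. This identifies inactivation as the property of the A-current that produces subtraction in these models, and predicts the same effect for slowly activating inward currents.

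## Introduction

Divisive inhibition adjusts the gain of a neuron, whereas subtractive inhibition narrows the set of stimuli to which it responds [1]. Which effect occurs is not determined by the inhibitory synapse alone. For example, a shunt can shift a firing rate curve without changing its slope [2], while fluctuating background input can change the slope [3].

Goldwyn et al. [4] showed that an intrinsic current can select the mode. Their model receives Poisson excitation and periodic inhibition. With a weak A-current, it responds to arbitrarily low excitatory rates. With a strong A-current, it responds only above a critical rate. To explain this, they replaced the slow inactivation variable by an approximate average and followed a knee of the voltage nullcline.

That work leaves three questions. First, in what sense is there a critical rate, when a Poisson train eventually approximates every finite input pattern? Second, does the effect survive irregular inhibition, active dendrites, and feedback of the gate on its own average? Third, which other currents can replace the A-current, and which cannot?

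We answer these questions for slow gates in neurons whose other subthreshold currents are instantaneous, up to a small error. As in [4], synapses saturate, and we classify inhibition by the range of input rates that evoke firing. Theorem 1 gives a sharp threshold for regenerative gates on any dendritic tree. Theorem 2 shows that, under a mild excitability condition, the threshold can be placed at any positive rate. Theorem 3 excludes a threshold for tonic neurons with somatic restorative gates under Poisson inhibition. Theorem 4 computes the threshold at low rates for a monostable neuron with one gate and positive slope conductance.

Theorems 1–3 allow sodium activation and dendritic plateau potentials. The fast dynamics may therefore have several stationary states, and their averages may jump as the gates move. For this reason we use order comparisons in place of an averaged differential equation.

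## Materials and methods

### Neuron model

The neuron has compartments $i=1,\dots,p$, of which the first is the soma, and slow gates $y_1,\dots,y_d\in[0,1]$, with $d\ge1$. Between spikes,

$$C_iV_i'=F_i(V,y,s)+\xi_i(t),\tag{1}$$

$$F_i=f_i(V_i,y)+\sum_k g_{ik}(V_k-V_i)-\sum_{\ell\text{ on }i}g_\ell s_\ell\,(V_i-V_\ell^{\rm rev}).$$

The smooth function $f_i$ is the net inward ionic current. It depends only on the voltage and the gates of compartment $i$. The axial conductances $g_{ik}=g_{ki}\ge0$ form a connected graph. There are finitely many synapses $\ell$, with $g_\ell>0$ and with reversal potential $V_E$ or $V_I$. Both kinds are present. The term $\xi$ is a small additional current, which may be random or depend on the state.

A gate located in compartment $i$ obeys

$$\tau y_j'=G_j(V,y_j)=\alpha_j(V_i)(1-y_j)-\beta_j(V_i)y_j,\tag{2}$$

with smooth positive rates. Its steady state is $y_{j,\infty}=\alpha_j/(\alpha_j+\beta_j)$.

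We fix voltages $V_I<v<V_{th}<V_E$ and assume throughout:

**(A1)** For all $y$ and $s$, the field $F$ points strictly into the box $B=[v,V_E]^p$ on its boundary.

**(A2)** On this box, $\partial f_i/\partial y_j>0$ for each gate $j$ in compartment $i$.

Thus each gated current keeps its direction, and its gate is labelled so that larger $y_j$ is more depolarizing. At the soma only voltages up to $V_{th}$ matter, since $f_1$ may be redefined above that level. Neither assumption restricts the excitatory conductances.

We use the terminology of Franci et al. [5]. A gate is *regenerative* if $\alpha_j'>0>\beta_j'$, as for inactivation of an outward current or activation of an inward current. It is *restorative* if $y_{j,\infty}$ is nonincreasing, as for the M-current, the h-current and slow sodium inactivation.

### Inputs and spikes

Each $s_\ell$ is set to 1 at a synaptic event and otherwise decays exponentially. Excitatory synapses receive independent Poisson trains of rate $r_E>0$. Inhibitory synapses receive either independent Poisson trains of rate $r_I\ge0$, or events at the multiples of a period $P$. In the Poisson case $P$ denotes any fixed positive time. Trains are defined on the whole time axis, and we write

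$$\langle h\rangle=\frac1P\int_0^P\mathbb E\,h(t)\,dt .$$

A spike occurs when $V_1$ rises above $V_{th}$. Eq (1) is then suspended for a time between $R_0>0$ and $R$, where $R\ge1$ ms. Meanwhile the voltages follow an arbitrary *spike rule* within a fixed bounded range, and Eq (2) remains in force. Eq (1) starts and resumes in $B$ with $V_1\le V_{th}$. Neither $\xi$ nor the spike rule anticipates the input: the history up to time $t$ is independent of the later Poisson events. Let $N(T)$ be the number of spikes in $[0,T]$.

### Divisive and subtractive inhibition

At given input rates, the neuron is **active** if there is $c>0$ such that, whenever $\tau\ge1/c$ and $|\xi_i|\le c$,

$$\mathbb E N(T)\ge cT/R\qquad\text{for all }T\ge\tau/c,$$

for every initial state and spike rule.

It is **silent** if there is $c>0$ such that, whenever $\tau\ge1/c$ and $|\xi_i|\le c$,

$$\mathbb P(N(T)>0)\le(T+1)e^{-c\tau}\qquad\text{for all }T\ge0,$$

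starting from the hyperpolarized state $V_i=v$, $y_j=0$. The two properties exclude each other, since $N(T)\le T/R_0+1$.

A given nonzero inhibitory input is **divisive** if the neuron is active at every $r_E>0$, with and without it. At each $r_E$, the ratio of the two long-run firing rates then lies between positive constants independent of large $\tau$. We do not require the ratio to be constant in $r_E$.

The input is **subtractive** if there are rates $r_1<r_2$ at which the uninhibited neuron is active, while the inhibited neuron is silent at $r_1$ and active at $r_2$.

### Comparison of solutions

Vector inequalities are componentwise, and $\ll$ means strict inequality in every component. One input is *weaker* than another if its excitatory variables are no larger and its inhibitory variables are no smaller.

Suppose that $V$ has weaker input, smaller gates and smaller $\xi$ than $\tilde V$. Then $Z=\tilde V-V$ satisfies

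$$Z'=A(t)Z+h(t),\qquad h\ge0,\tag{3}$$

where $A$ is bounded and has off-diagonal entries $g_{ik}/C_i$. If $Z(t_0)\ge0$, it follows that $Z(t)\ge e^{-\Lambda(t-t_0)}Z(t_0)$ for a constant $\Lambda$. If also $h\ne0$ on a subset of $(t_0,t)$ of positive measure, connectedness gives $Z(t)\gg0$. These are the standard comparison and strict comparison principles for cooperative systems [6].

The *maximal input* $\bar s$ has all excitatory variables equal to 1. Its inhibitory variables are zero in the Poisson case and unchanged in the periodic case.

A *burst* on a bounded interval is the event that no Poisson inhibitory event occurs there, while every excitatory synapse has an event in each subinterval of some small given length. Bursts have positive probability. A burst that is dense enough and starts early enough brings $s$ arbitrarily close to $\bar s$ on a prescribed bounded interval, whatever happened before.

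## Results

### Regenerative gates produce a sharp threshold

Freeze the gates at $y$, set $\xi=0$, and ignore the spike threshold. Start Eq (1) from the bottom corner of $B$ at time $t_0$. By comparison, the solution increases as $t_0\to-\infty$. Call its limit $\underline V^y(t)$. This is the usual pullback construction for monotone random systems [7]. The same construction with input $\bar s$ gives a deterministic $P$-periodic solution $U^y(t)\ge\underline V^y(t)$, which is constant in the Poisson case.

Call $y$ *quiet* if $U_1^y(t)\le V_{th}$ for all $t$. Call it a *barrier* if it is quiet and

$$\bar G_j(y):=\langle G_j(\underline V^y,y_j)\rangle\le0\qquad\text{for every }j.$$

With the inhibitory input fixed, define

$$\Gamma=\sup\{r_E>0:\text{a barrier exists}\},\qquad\sup\emptyset=0.\tag{4}$$

Let $\Gamma_0$ be the value without inhibition.

**Theorem 1.** *Assume (A1) and (A2), and let every slow gate be regenerative. Under Poisson or periodic inhibition, the neuron is silent for $r_E<\Gamma$ and active for $r_E>\Gamma$. A nonzero inhibitory input is divisive if and only if $\Gamma=0$. It is subtractive if and only if $0<\Gamma<\infty$, and then $\Gamma_0<\Gamma$.*

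In particular, the threshold does not depend on the shape of the spike or on the reset.

### Parameter dependence of the threshold

**Theorem 2.** *Keep the assumptions of Theorem 1, with $v$ fixed.*

*(a) $\Gamma$ does not decrease when an outward or inhibitory conductance is raised, an excitatory conductance is lowered, or the Poisson rate $r_I$ is raised.*

*(b) Fix a nonzero inhibitory input, and multiply all excitatory conductances by $g>0$. Suppose that $y=(1,\dots,1)$ is quiet for some $g$, and that $y=(0,\dots,0)$ is not quiet for some other $g$. Then for every $r>0$ there is a value of $g$ for which $\Gamma_0<\Gamma=r$.*

**Example.** Take the model of [4] with instantaneous A-current activation, and with the delayed rectifier confined to the suspended interval after each spike. The somatic current is

$$f=-(V+70)-37\,m_\infty^3(V)(V-55)-g_A\,a_\infty^3(V)\,b\,(V+80),$$

where

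$$m_\infty=\frac1{1+e^{-(V+30)/15}},\qquad a_\infty=\frac1{1+e^{-(V+50)/20}},\qquad b_\infty=\frac1{1+e^{(V+70)/6}}.$$

The reversal potentials are $V_E=0$ and $V_I=-85$. The gate $y=1-b$ is regenerative, with $\alpha=1-b_\infty$ and $\beta=b_\infty$.

Since $f(-80)>10$, (A1) and (A2) hold for $g_A>0$ and $g_{Syn,I}\le2$, with $v$ slightly above $-80$. So Theorem 1 applies, with or without the passive dendrite. At $b=0$ we have $f(-62)<-2$. In the point neuron with $-62\le V_{th}<0$, the state $y=1$ is therefore quiet for small $g_{Syn,E}$, and no state is quiet for large $g_{Syn,E}$. Thus Theorem 2(b) applies too. Part (a) gives a monotone boundary between the modes in the $(g_{Syn,E},g_A)$ plane, like the one computed in [4].

### Analysis of the threshold

We show that the neuron fires when there is no barrier, and that a barrier silences it once the input is reduced by any amount.

#### Elementary properties of barriers

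**Lemma 1.** *(a) If $\underline V^y_1\le V_{th}$ at all times almost surely, then $y$ is quiet.*

*For regenerative gates:*

*(b) A barrier remains a barrier if $F$ or $r_E$ is lowered, or if inhibitory events are added.*

*(c) A limit of barriers, along a sequence in which $(r_E,g)$ converges to a positive limit, is a barrier.*

*Proof.* (a) Suppose $U_1^y(t)>V_{th}$. Then the solution driven by $\bar s$ from the bottom corner, at some finite time $t_0$, exceeds threshold at time $t$. A suitable burst gives $\underline V_1^y(t)>V_{th}$ with positive probability.

(b) Couple the trains by adding or deleting events, and use comparison.

(c) If we start from the bottom corner at a finite time $t_0$, the counterparts of $U_1^y(t)$ and $\bar G_j(y)$ are continuous in $(r_E,g,y)$. They increase as $t_0\to-\infty$. Their limits are therefore lower semicontinuous, and the inequalities defining a barrier are closed conditions. ∎

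#### A stationary limit for neurons that rarely fire

The next lemma holds for gates of any type. It uses the occupation measure approach to averaging [8].

**Lemma 2.** *If the neuron is not active, there are jointly distributed input trains, a time-independent random vector $y$, and a random path $V:\mathbb R\to B$ such that:*

1. *The input has its prescribed law, and the joint law is invariant under a time shift by $P$.*
2. *$V$ solves Eq (1) with gates $y$ and $\xi=0$, and $V_1\le V_{th}$ at all times.*
3. *$\langle\psi(y_j)G_j(V,y_j)\rangle=0$ for every $j$ and every continuous $\psi$.*
4. *The Poisson events after time 0 are independent of $(y,V(0),s(0))$.*

*Proof.* For each integer $n$, there are $\tau_n\ge n$, a current bounded by $1/n$, a time $T_n\ge n\tau_n$, an initial state and a spike rule such that

$$R_n\,\mathbb EN(T_n)/T_n\le1/n.$$

Move the time origin to $kP$, where $k$ is independent and uniform on $\{0,\dots,\lfloor T_n/P\rfloor-1\}$. The probability that $[-\sqrt n,\sqrt n]$ meets a suspended interval, or extends beyond the original time range, is $O(n^{-1/2})$. On that event, replace $V$ by a constant in $B$. Otherwise keep $V$ on this interval and extend it by constants.

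The resulting paths lie in $B$ and are uniformly Lipschitz, and the law of the input is fixed. So the triples consisting of the input, $y(0)$ and $V$ are tight. Take a weak limit along a subsequence.

Replacing $k$ by $k+1$ changes its law by $o(1)$ in total variation, which gives property 1. The gates vary by $O(\sqrt n/\tau_n)$ on the retained interval, so the integral form of Eq (1) passes to the limit. This gives property 2. Property 4 follows from non-anticipation, since independence is preserved by weak limits.

Finally, let $\Psi'=\psi$. For every $T$, Eq (2) gives

$$\int_0^T\psi(y_j)G_j\,dt=\tau_n\big[\Psi(y_j)\big]_0^T=O(\tau_n).$$

Take $T=P\lfloor T_n/P\rfloor$, divide by $T$, and take expectations. The integrand is bounded, including during spikes, so the limit is property 3. ∎

#### Firing in the absence of a barrier

**Proposition 1.** *If all gates are regenerative and there is no barrier, the neuron is active.*

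*Proof.* Suppose it is not active, and take the process of Lemma 2. Let $y_j^-$ be the essential infimum of $y_j$. We show that the vector $y^-$ is a barrier.

Comparison gives $V\ge\underline V^{y^-}$. By property 2 and Lemma 1(a), $y^-$ is quiet.

Next, $y$ is independent of the input. Indeed, let $\chi$ be a bounded function of $y$ and $h$ a bounded function of the input. By property 1, $\mathbb E[\chi h]$ is unchanged when $h$ is replaced by the average of its first $n$ shifts. The input is ergodic, so these averages tend to $\mathbb Eh$.

Put $\phi_j(u)=\langle G_j(\underline V^{y^-},u)\rangle$, a continuous function of $u$. For $\psi\ge0$, property 3 and the monotonicity of $G_j$ in voltage give

$$0=\langle\psi(y_j)G_j(V,y_j)\rangle\ge\mathbb E[\psi(y_j)\phi_j(y_j)].$$

Concentrating $\psi$ near $y_j^-$ shows that $\bar G_j(y^-)=\phi_j(y_j^-)\le0$. ∎

#### Overtaking the upper solution

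A barrier controls the drift of the gates along the lowest solution $\underline V$. To prove silence, we need control along solutions that start as high as $U$. We obtain it from a small difference in input, in the manner of sprinkling in percolation theory [9].

Let $y^*$ be a barrier for an *original* input. Write $\bar s$, $U=U^{y^*}$ and $\underline V=\underline V^{y^*}$ for the objects belonging to that input. Consider a *reduced* input obtained in one of three ways:

- (i) $r_E$ is lowered to a smaller positive value;
- (ii) the Poisson rate $r_I$ is raised;
- (iii) periodic inhibition, of period $P$, is added where there was no inhibition.

Couple the two inputs so that the events in which they differ are independent of the events they share.

Let $W$ be the solution with gates frozen at $y^*$, $\xi=0$ and $W(0)=U(0)$, driven by the reduced input after time 0. Start its excitatory variables at 1 and its Poisson inhibitory variables at 0. Then $W\le U$, and $W$ does not depend on earlier Poisson events.

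**Lemma 3.** *If the gates are regenerative, then for every sufficiently large multiple $L$ of $P$,*

$$\mathbb E\int_0^LG_j(W,y_j^*)\,dt<0\qquad\text{for every }j.\tag{5}$$

*Proof.* Divide positive time into windows of length $KP$, with $K$ an integer. Call a window *good* if the original input has a burst throughout it and, during its last period, the reduced input has:

- no excitatory event, in case (i);
- an event at every inhibitory synapse in the first half of that period, in case (ii).

Case (iii) needs no further condition. Windows are good independently, with a common positive probability. In case (i) the deleted events can supply the burst, and in case (ii) the added events can supply the inhibition.

During the last period of a good window, the input to $W$ is weaker than a fixed input, which is itself strictly weaker than $\bar s$ on an interval. Strict comparison gives $W\le U-2\delta_0$ at the end of the window. Here $\delta_0>0$ depends neither on $K$ nor on the density of the burst.

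Choose $K_1$ so that the solution driven by $\bar s$ from the bottom corner comes within $\delta_0/2$ of $U$ after $K_1$ periods. Then take $K$ so large, and the burst so dense, that the original input is sufficiently close to $\bar s$ on the last $K_1$ periods. At the end of every good window we obtain

$$\underline V\ge U-\delta_0\ge W+\delta_0.$$

Wait until every reduced Poisson train of positive rate has had an event. From then on, the input to $W$ is weaker than the input to $\underline V$. Let $\sigma$ be the end of the first good window that begins after this wait. It has finite mean.

After $\sigma$, comparison gives $W\le\underline V$. Moreover, $W\le\underline V-\delta_0e^{-\Lambda P}$ for a full period after each later good window. The voltage derivative of $G_j$ has a positive lower bound on $B$, and the expected number of good windows grows linearly. Hence

$$\mathbb E\int_0^LG_j(W,y_j^*)\,dt\le L\,\bar G_j(y^*)-c_1L+c_2$$

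for constants $c_1,c_2>0$. Since $\bar G_j(y^*)\le0$, Eq (5) follows. ∎

#### Exponentially long silence

**Proposition 2.** *If the gates are regenerative and the original input has a barrier, the neuron is silent under the reduced input. It remains silent if the excitatory rate of the reduced input is raised by a sufficiently small amount.*

*Proof.* Fix $L$ as in Lemma 3. We will use only Eq (5) and the fact that the input is weaker than $\bar s$. Both survive a small increase in $r_E$, so the proof covers both statements.

Choose $\delta>0$ so small that $y^*\gg3\delta$ and Eq (5) holds with $y_j^*-3\delta$ as the second argument of $G_j$. Choose $\eta>0$ so small that this remains true when a constant current $\eta$ is added to every compartment in the equation for $W$. Require also that currents bounded by $\eta$ leave $B$ invariant. Suppose $|\xi_i|\le\eta$, and let $\zeta$ be the first time that some gate reaches $y_j^*-\delta$.

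*No spike occurs before $\zeta$.* Let $H$ be the solution with gates $y^*-\delta$, added current $\eta$, input $\bar s$, and $H(0)=U(0)$. If $\eta$ were zero, (A2) and strict comparison would give $H\ll U$ on $[P,2P]$. Decrease $\eta$ so that this inequality holds.

Then $H(P)\le U(P)=H(0)$, and comparison gives $H(t+P)\le H(t)$ for $t\ge0$. Thus $H\ll U$ for all $t\ge P$. The neuron starts at the bottom corner, so

$$V(t)\le H(t+P)\ll U(t)\qquad(0\le t\le\zeta).$$

Since $y^*$ is quiet, there is no spike up to time $\zeta$.

*The time $\zeta$ is exponentially large.* On each block $[kL,(k+1)L]$, let $W^{(k)}$ be the copy of $W$ started at time $kL$, with added current $\eta$. Before $\zeta$ we have $V\le W^{(k)}$ on that block. For each $j$, the variables

$$X_{j,k}=\int_{kL}^{(k+1)L}G_j(W^{(k)},y_j^*-3\delta)\,dt$$

are independent, identically distributed and bounded, with negative mean. Choose $\theta>0$ such that $\mathbb Ee^{\theta X_{j,k}}\le1$ for every $j$.

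If $\zeta\le T$, some gate climbs from $y_j^*-3\delta$ to $y_j^*-\delta$ without returning below the first level. Since $G_j$ increases with voltage and decreases with $y_j$, integrating Eq (2) over this climb gives

$$2\delta\tau\le\sum_{k=k_1}^{k_2}X_{j,k}+2L\max|G_j|,$$

where the sum runs over the complete blocks in the climb. For large $\tau$, the sum is at least $\delta\tau$, and $k_1\le T/L$.

For fixed $j$ and $k_1$, the exponentials of $\theta$ times the partial sums form a nonnegative supermartingale. The probability that the sums ever reach $\delta\tau$ is therefore at most $e^{-\theta\delta\tau}$. A union bound gives

$$\mathbb P(N(T)>0)\le d\,(T/L+1)\,e^{-\theta\delta\tau}.\qquad∎$$

#### Identification of the two modes

*Proof of Theorem 1.* If $r_E>\Gamma$, apply Proposition 1. If $r_E<\Gamma$, a barrier exists at a larger rate, and case (i) of Proposition 2 applies.

Lemma 1(b) gives $\Gamma_0\le\Gamma$. So $\Gamma=0$ is equivalent to divisive inhibition. Subtractive inhibition requires both a silent and an active rate, and hence $0<\Gamma<\infty$.

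Conversely, let $0<\Gamma<\infty$ and suppose that $\Gamma_0=\Gamma$. By Lemma 1(c), the uninhibited neuron has a barrier at rate $\Gamma$. Case (ii) or (iii) of Proposition 2 makes the inhibited neuron silent at a rate above $\Gamma$, a contradiction. Thus $\Gamma_0<\Gamma$. Any rates with $\Gamma_0<r_1<\Gamma<r_2$ show that inhibition is subtractive. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 1(b).

For (b), the state $(1,\dots,1)$ is a barrier whenever it is quiet, because $G_j(V,1)<0$. If $(0,\dots,0)$ is not quiet, then no state is quiet at that or any larger $g$. By Lemma 1(c), there is therefore a largest value $g^*\in(0,\infty)$ at which a barrier exists for rate $r$. At this value $\Gamma\ge r$.

Suppose that $\Gamma>r$ or $\Gamma_0\ge r$. In either case, Lemma 1 and Proposition 2 show that the inhibited neuron is silent at rate $r$. A small increase in $g$ adds a uniformly small current, which can be absorbed in $\xi$. The neuron is thus silent for some $g>g^*$. Proposition 1 then gives a barrier at that value, contradicting the choice of $g^*$. ∎

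### Results for restorative gates

Call the neuron *tonic* if Eqs (1) and (2), with all excitatory variables equal to 1, no inhibition and $\xi=0$, have no equilibrium in $B$ with $V_1\le V_{th}$.

**Theorem 3.** *Assume (A1) and (A2). Let every slow gate be restorative and located in the soma. If the neuron is tonic, it is active for every $r_E>0$ and every Poisson rate $r_I\ge0$. Poisson inhibition is therefore divisive. Periodic inhibition is divisive provided that the state $y_\infty(V_{th})$ is not quiet under that inhibition.*

*Proof.* Suppose the neuron is not active, and take the process of Lemma 2. Let $M\le V_{th}$ be the essential supremum of $\max_{[0,P]}V_1$. By stationarity, $V_1\le M$ at all times almost surely.

With $\psi(u)=[y_{j,\infty}(M)-u]_+$, we have

$$\psi(y_j)G_j(V,y_j)\ge(\alpha_j+\beta_j)\,\psi(y_j)^2.$$

Property 3 therefore gives

$$y\ge y_\infty(M)\ge y_\infty(V_{th})\quad\text{almost surely.}\tag{6}$$

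By comparison and Lemma 1(a), $y_\infty(V_{th})$ is quiet. This proves the periodic statement, since a state that is not quiet with inhibition is not quiet without it.

Now let inhibition be Poisson. Let $\hat V$ start at $V(0)$, with gates $y$, excitatory variables equal to 1, and inhibitory variables decaying freely from their values at time 0. Then $V\le\hat V$ for $t\ge0$.

We also have $\hat V_1\le M$ almost surely. Otherwise $\hat V_1(t)>M+\epsilon$ with positive probability, for some fixed $t$ and $\epsilon>0$. By property 4, a sufficiently dense burst on $(0,t]$ would then give $V_1(t)>M$ with positive probability.

Because the axial conductances are symmetric, $F(\cdot,y,\bar s)=-\nabla\mathcal E$ for a smooth function $\mathcal E$. For some $\kappa>0$,

$$\frac d{dt}\mathcal E(\hat V)=-\sum_iC_i(\hat V_i')^2+O(e^{-\kappa t}).$$

Thus $\hat V'$ is square integrable. Its derivative is bounded, so $\hat V'\to0$. Every limit point of $\hat V$ is consequently a zero of $F(\cdot,y,\bar s)$.

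Fix $\epsilon>0$. By Poincaré recurrence, with positive probability $V_1(t)>M-\epsilon$ at arbitrarily large times. The same then holds for $\hat V_1$. So there are $Q\in B$ and $y\ge y_\infty(M)$ with

$$F(Q,y,\bar s)=0,\qquad M-\epsilon\le Q_1\le M.$$

Letting $\epsilon\to0$ and using compactness, we may take $Q_1=M$. Then (A2) gives

$$F(Q,y_\infty(Q_1),\bar s)\le0.$$

The system $C_iV_i'=F_i(V,y_\infty(V_1),\bar s)$ is cooperative, because the gates enter only the somatic equation. Its solution from $Q$ is therefore nonincreasing. It stays in $B$, so it converges to an equilibrium with $V_1\le V_{th}$. This contradicts the assumption that the neuron is tonic. ∎

**Corollary.** *Fix a Poisson rate $r_I>0$ and a finite, nonempty list of somatic channel types. Suppose that each has one slow gate, regenerative or restorative, and satisfies (A2). The following are equivalent:*

1. *Some tonic neuron satisfying (A1), whose slow channels are exactly these, has subtractive inhibition.*
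2. *The list contains a regenerative type.*

*Proof.* Theorem 3 shows that 1 implies 2.

For the converse, take one compartment with one regenerative channel and a large leak reversing in $(v,V_{th})$. Then (A1) and the hypotheses of Theorem 2(b) hold, so we can arrange $0<\Gamma<\infty$.

This neuron is tonic. A subthreshold equilibrium $(Q,y)$ under maximal excitation would give $\underline V^y\le U^y\le Q$. Then $y$ would be a barrier at every rate, forcing $\Gamma=\infty$.

Now add the other channels with small positive conductances. By compactness, the neuron stays tonic. The added currents can be absorbed in $\xi$ at the two rates $r_1,r_2$, so inhibition stays subtractive. ∎

### Results for low input rates

We now compute how much excitation cancels a given amount of inhibition. Suppose there is one regenerative gate, and that $\partial f_i/\partial V_i<0$ throughout the box. The frozen system without input then has a unique equilibrium $V^0(y)$. Let

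$$D(y)=G(V^0(y),y).$$

Let $V^\ell(t)$ be the frozen response, starting from $V^0(y)$, to one event at synapse $\ell$. Define

$$q_E(y)=\sum_{\ell\text{ exc}}\int_0^\infty[G(V^\ell,y)-D(y)]\,dt,\qquad q_I(y)=\sum_{\ell\text{ inh}}\int_0^\infty[D(y)-G(V^\ell,y)]\,dt.$$

Both are positive by strict comparison.

**Theorem 4.** *In this setting, assume (A1), (A2), Poisson inhibition, and $D'<0$ on $[0,1]$. Suppose a quiet state exists, and evaluate $D,q_E,q_I$ at the largest one, $y_c$. There are $K,r_0>0$, independent of $V_{th}$, such that for $r=r_E+r_I\le r_0$ the neuron is*

$$\text{active if }\ D+q_Er_E-q_Ir_I>Kr^2,\qquad\text{silent if }\ D+q_Er_E-q_Ir_I<-Kr^2.$$

*Consequently, as $r_I+|D|\to0$,*

$$\Gamma=\frac{[\,q_Ir_I-D\,]_+}{q_E}+O\big((r_I+|D|)^2\big).\tag{7}$$

*Proof.* The matrix in Eq (3) now has uniformly negative row sums, so the frozen system contracts in the maximum norm. Choose $\gamma>0$ below the contraction rate and all synaptic decay rates.

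Adding an event at time $-t$ changes $G(\underline V^y(0),y)$ by $O(e^{-\gamma t})$, uniformly in $y$ and in the other events. The mixed second difference for events at $-t$ and $-t'$ is therefore $O(e^{-\gamma\max(t,t')})$, which is integrable over $t,t'\ge0$.

We use the Poisson perturbation formula [10, Chapter 19]. For a bounded functional of a Poisson process with finite intensity measure $u\nu$, the $k$th derivative of its mean with respect to $u$ equals the integral of its mean $k$th difference against $\nu^{\otimes k}$. Apply this and Taylor's theorem to the events in $[-L,0]$, and let $L\to\infty$. Uniformly in $y$,

$$\bar G(y)=D(y)+q_E(y)r_E-q_I(y)r_I+O(r^2).\tag{8}$$

The derivatives $\partial_yV^\ell$ and $\partial_yV^0$ solve contracting linear equations with the same initial value, whose coefficients differ by $O(e^{-\gamma t})$. Their difference is thus integrable in time, and $q_E,q_I$ are Lipschitz in $y$. Since $D'<0$, the explicit part of Eq (8) decreases in $y$ when $r$ is small.

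The quiet states form the interval $[0,y_c]$. Let $K$ be the constant in the remainder of Eq (8). Under the first inequality in the theorem, $\bar G>0$ on this interval, so there is no barrier. Under the second, $y_c$ is a barrier even at a slightly larger $r_E$. Propositions 1 and 2 give the two conclusions. Solving the inequalities for $r_E$ gives Eq (7). ∎

If $D>0$, then $\Gamma_0=0$ exactly, because without inhibition $\bar G(y)\ge D(y)>0$ for $y\le y_c$. For small positive $D$, inhibition switches from divisive to subtractive near $r_I=D/q_I$. Beyond this point, to first order, each unit of inhibitory rate cancels $q_I/q_E$ units of excitatory rate.

The conditions on $f$ and $D$ hold in the point-neuron example when the sodium current is omitted and $0<g_A\le120$. There $|b_\infty'|\le1/24$ and

$$0<\partial_yV^0\le10\,g_A\,a_\infty^3(-70)<g_A/5,$$

so $D'<0$. The choice of $V_{th}$ can place $y_c$ arbitrarily close to the zero of $D$.

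## Discussion

### The sign of slow feedback determines whether subtraction is possible

Poisson inhibition has arbitrarily long pauses. To silence an otherwise responsive neuron, it must leave a trace that outlasts almost all of them. A slow regenerative gate provides that trace: hyperpolarization makes the cell less excitable, and sufficiently frequent excitation undoes the change. A restorative gate moves the opposite way. Eq (6) shows that, in a neuron that does not fire, somatic restorative gates are at least as favorable to firing as their steady states at the highest voltage reached. A tonic neuron cannot remain in that condition.

### Relation to earlier work

The A-current switch, and the idea of comparing an averaged gate with an excitability boundary, are due to Goldwyn et al. [4]. Eq (4) is an exact version of that idea, including the feedback of the gates on their own averages. Their additive approximation for excitation and inhibition has a rigorous low-rate counterpart in Eq (8).

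Storm [11] showed experimentally that a slowly inactivating potassium current integrates input over long times. Soudry and Meir [12] derived approximate maps for slow gates under periodic pulses, and found unresponsive, bistable and intermittent regimes. Franci et al. [5] related the balance of regenerative and restorative channels to a bifurcation of the resting state. Our corollary connects that classification to the effect of inhibition under random synaptic input.

### Implications and limitations

The results predict that slowly activating inward currents can replace the A-current as a switch, and that regenerative channels can act from the dendrites. They also predict that regular inhibitory timing is unnecessary. The coefficients in Eq (7) require only the channel kinetics, the firing boundary and the responses to single synaptic events.

The theorems concern large $\tau$. They allow a sufficiently small activation lag through $\xi$, but we have not shown that the values $\tau_a=2$ ms and $\tau_b=150$ ms of [4] lie in their range. Silence is asserted from a hyperpolarized start, since regenerative gates may sustain firing once it has begun. The lower bound in Theorem 3 may be numerically small, so a neuron with many weak synapses can still appear to have a threshold.

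We have not classified phasic neurons with restorative gates, dendritic restorative gates, or strong mixtures of the two gate types. Depolarizing inhibition, which can recruit a restorative potassium current [13], also lies outside our assumptions.
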